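# Large Deviations and a Sharp Threshold for Stable Sample Selection in the Perceptron with a Large Pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** In label-informed active learning one knows the labels of a pool of samples and has to pick the most informative subset of a given size. We consider this task for the noiseless teacher-student perceptron in dimension $N$, with $\alpha N$ Gaussian samples and a budget of $nN$ samples, $0<n<1$. A subset is scored by its Gardner volume $v$. All results are to leading exponential order as $N\to\infty$ and then $\alpha\to\infty$. We prove that the smallest volume is $\alpha^{-n^2}$, and we compute the small-volume branch of the large deviation function. We then ask which volumes an algorithm can reach. A selection rule is called stable if replacing one random sample of the pool changes its output by $o(N)$ samples on average, as is the case for normalized, randomly rounded polynomials of degree $o(N)$. The best volume that stable rules attain is $\alpha^{-[n+(1-n)\ln(1-n)]}$, and we give a stable polynomial-time algorithm that attains it. Exponentially many better subsets exist, and no stable rule finds one.

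*Keywords:* Active learning, Large deviations, Perceptron model, Overlap gap property

## I. Introduction

The samples of a training set are not equally useful. Pool-based active learning exploits this by choosing, from a fixed pool, a small subset on which to train. When the labels of the whole pool are available to the selector, the same task goes under the names of data pruning [1] and machine teaching [2]. Nothing is then hidden, and what remains is an optimization over exponentially many subsets.

Cui, Saglietti and Zdeborová [3] proposed a benchmark for such procedures. In the teacher-student perceptron they scored each subset by its Gardner volume, the measure of the set of students consistent with it. They counted the subsets of each volume with the replica method, which predicts the best volume that any strategy could reach. They also asked whether an efficient method with full access to the labels can come close to this optimum. In their simulations, a label-informed message-passing algorithm approached the predicted minimum but left a gap. It was not known whether such a gap is a defect of one algorithm or a property of the problem.

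The main contribution of this work is to answer that question for large pools, within the class of stable algorithms. Write the volume as $v=\alpha^{-\mathcal E}$, where $\alpha$ is the pool size per dimension, and let $n<1$ be the budget per dimension. As $\alpha$ grows, two exponents appear:

$$
\mathcal E_{\rm opt}(n)=n^2,\qquad 
\mathcal E_{\rm alg}(n)=n+(1-n)\ln(1-n)<n^2 . \tag{1}
$$

The best subset attains the first. A stable polynomial-time algorithm attains the second. No stable rule exceeds the second, even with unlimited running time and knowledge of the teacher. At small budgets, stable rules therefore extract only about half of the available information. The proofs do not use replicas.

Section II sets up the problem and reviews earlier work. Section III reduces the Gardner volume to a concave program. Section IV gives the large deviations, and Section V the algorithm and the matching obstruction. All proofs are in the appendices.

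## II. Definition of the problem and related work

The teacher is a vector $x^0\sim\mathcal N(0,I_N)$. The pool consists of $P=\lfloor\alpha N\rfloor$ independent samples $F_\mu\sim\mathcal N(0,I_N/N)$, with labels $y_\mu=\operatorname{sign}(F_\mu\cdot x^0)$. Put $a_\mu=y_\mu F_\mu$ and let $\gamma$ denote the standard Gaussian measure. The Gardner volume [4] of $S\subset[P]$ and its exponent are

$$
v(S)=\gamma\{x:\ a_\mu\cdot x\ge0\ \text{for all }\mu\in S\}^{1/N},
\qquad \mathcal E(S)=-\frac{\ln v(S)}{\ln\alpha}.
$$

The task is to maximize $\mathcal E(S)$ subject to $|S|\le nN$. Equivalently, one maximizes the posterior density that a student trained on $S$ assigns to the teacher. "With high probability" (w.h.p.) always refers to $N\to\infty$ at fixed $\alpha$.

A strategy that sees only the labels it queries has at most $2^{nN}$ possible transcripts. It therefore obeys the volume-halving bound $v\ge2^{-n-o(1)}$ w.h.p. [3, 5], and its exponent vanishes for large $\alpha$. For label-informed selection, the closest earlier work is [3], whose formula covers finite $\alpha$ but assumes replica symmetry. Later high-dimensional analyses treat score-based selection [1, 6], two-stage procedures [7] and online selection schedules [8]. These concern prescribed families of policies. For sparse approximation in a Gaussian dictionary, a replica computation and simulations indicate a gap between exhaustive search and matching pursuit [9].

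Our obstruction is a form of the overlap gap property of Gamarnik and Sudan [10]. Extracting a forbidden sequence of solutions from a path of correlated instances is an idea of Wein [11], developed by Bresler and Huang [12]. Using a reversible chain to reach degree $o(N)$ and vanishing success probability is due to Huang and Sellke [13]. Sharp thresholds that are integrals over scales, as $\mathcal E_{\rm alg}$ is, are usually obtained from trees of solutions, for Lipschitz [14] or online [15] algorithms. Here a single path suffices, because a subset that beats $\mathcal E_{\rm alg}$ itself identifies a scale at which it cannot move.

## III. The Gardner volume as a measure of cancellation

Fewer than $N$ constraints can confine the student to a very thin cone only if some positive combination of them nearly vanishes. To quantify this, define for $\lambda\in[0,\infty)^P$

$$
\Gamma(\lambda)=\sum_\mu\ln(1+\lambda_\mu)-\frac12\Big|\sum_\mu\lambda_\mu a_\mu\Big|^2,
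\qquad
\Gamma(S)=\max_{\lambda\ge0,\ \operatorname{supp}\lambda\subset S}\Gamma(\lambda).
$$

**Proposition 1.** *Let $0<n<1$. There is $C=C(n)$ such that for every sufficiently large $\alpha$, w.h.p., all $S$ with $|S|\le nN$ satisfy*

$$
|N\ln v(S)+\Gamma(S)|\le CN .
$$

The error does not depend on $\alpha$, so it does not affect exponents. Informally, if the maximizing weights are $\lambda_\mu=\alpha^{u_\mu}$, then $\mathcal E(S)\approx N^{-1}\sum_\mu (u_\mu)_+$. The volume thus depends on the whole profile of the weights, and not only on the largest ones.

## IV. Large deviations of the Gardner volume in a large pool

Let $\mathcal N_i$ be the number of subsets of size $\lfloor nN\rfloor$ with $\mathcal E(S)\ge i$.

**Theorem 1.** *Fix $0<n<1$, $0<i<n^2$ and $\epsilon>0$. For every sufficiently large $\alpha$, w.h.p.,*

$$
\Big|\max_{|S|\le nN}\mathcal E(S)-n^2\Big|\le\epsilon,
\qquad
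\Big|\frac{\ln\mathcal N_i}{N\ln\alpha}-\Big(n-\frac in\Big)\Big|\le\epsilon .
$$

In the notation of [3], the small-volume branch of the complexity becomes a straight line,

$$
\Sigma(n,v)=n\ln\alpha+\tfrac1n\ln v+o(\ln\alpha).
$$

The exponent has a simple heuristic explanation. A sample can carry a weight $\alpha^u$ only if its teacher margin is of order $\alpha^{-u}$ or less. This leaves $\alpha^{(1-u)nN}$ subsets, each with $\alpha^{unN}$ distinguishable choices of weights. Each choice cancels with probability $\alpha^{-uN}$. Solutions should therefore exist up to $u=n$, where $\mathcal E=nu=n^2$.

## V. Algorithmic implications

### A. Stable selection rules

A *selection rule* is a measurable map from the labeled pool and an independent random seed to a subset of $[P]$. Let $S$ be its output. Let $S'$ be its output, with the same seed, after one uniformly chosen sample is replaced by a fresh sample labeled by the same teacher. The rule is *stable* if, at fixed $\alpha$,

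$$
D_N:=\mathbb E\,|S\triangle S'|=o(N).
$$

This is a version of average sensitivity [16]. It asks only that a single sample should not, on average, rearrange a positive fraction of the selection.

Low-degree algorithms are stable. Let $f$ be an $\mathbb R^P$-valued polynomial of degree $D$ in the labeled pool, with $\mathbb E|f|^2=O(N)$. Select $\mu$ when $f_\mu\ge U_\mu$, where the $U_\mu$ are independent and uniform on $[0,1]$. Given the teacher, the samples are independent, so the Efron–Stein decomposition gives $\mathbb E|f-f'|^2\le 2D\,\mathbb E|f|^2/P=O(D)$. Hence

$$
D_N\le\mathbb E\sum_\mu|f_\mu-f'_\mu|=O(\sqrt{ND}),
$$

and the rule is stable whenever $D=o(N)$.

### B. Multiscale pursuit

The algorithm adapts matching pursuit with refitting [17]. It adds samples with decreasing positive weights so as to cancel a running residual. Older samples absorb part of the noise that newer ones bring in. Early samples end up with the largest weights, so they are chosen closest to the decision boundary.

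Let $H$ be the standard Gaussian tail function, fix $\epsilon\in(0,1)$, and set

$$
L=\ln\alpha,\quad R=\lceil L^2\rceil,\quad t_r=\frac{rn}{R},\quad
\phi(t)=\frac{n-t}{1-t},\quad \rho_r=\alpha^{(1-\epsilon)\phi(t_r)} .
$$

Define $z_r$ by $\alpha\,[H(1/\rho_r)-H(2/\rho_r)]\,H(z_r)=n$, and put $g_r=\rho_rz_r/(1-t_r)$.

---

**Algorithm 1: multiscale pursuit**

1. Compute $\hat x=\arg\min_x\big\{\frac12|x|^2+\alpha^2\sum_{\mu\le P/2}(1-a_\mu\cdot x)_+\big\}$, and set $\hat{\mathbf e}=\hat x/|\hat x|$.
2. For $\mu>P/2$, write $\hat a_\mu=\operatorname{sign}(F_\mu\cdot\hat{\mathbf e})F_\mu=N^{-1/2}\hat h_\mu\hat{\mathbf e}+\hat b_\mu$ with $\hat b_\mu\perp\hat{\mathbf e}$. From these samples form $R$ disjoint blocks of size $\lfloor P/2R\rfloor$.
3. Set $x_0=0$. Let $d_0$ be the normalized projection on $\hat{\mathbf e}^\perp$ of an independent standard Gaussian vector.
4. For $r=0,\dots,R-1$:
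   - Let $T_r$ consist of the $\mu$ in block $r$ with $1\le\rho_r\hat h_\mu\le2$ and $\sqrt N\,\hat b_\mu\cdot d_r\le-z_r$.
   - Write $\sum_{\mu\in T_r}\hat b_\mu=-s_rd_r+\xi_r$ with $\xi_r\perp d_r$.
   - Put $O_r=\bigcup\{T_q:\ t_q\le t_r-L^{-1/2}\}$ and $M_r=\big(I+L\sum_{\mu\in O_r}\hat b_\mu\hat b_\mu^{\top}\big)^{-1}$.
   - Set $x_{r+1}=x_r+g_r(-s_rd_r+M_r\xi_r)$ and $d_{r+1}=x_{r+1}/|x_{r+1}|$.
5. Return $S=\bigcup_rT_r$. If a vector to be normalized is zero, return $\emptyset$.

---

The cost is one convex quadratic program and $R$ linear systems, which is polynomial in $N$.

### C. Algorithmic results

Note that $\mathcal E_{\rm alg}(n)=\int_0^n\phi(t)\,dt$. Since $\phi(t)<n$ for $t>0$, this proves the strict inequality in (1).

**Theorem 2.** *Fix $n,\epsilon\in(0,1)$. For every sufficiently large $\alpha$, Algorithm 1 is stable, and w.h.p. its output satisfies*

$$
|S|=(n+o(1))N,\qquad \mathcal E(S)\ge\mathcal E_{\rm alg}(n)-\epsilon .
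$$

Running the algorithm with a slightly smaller $n$ enforces a strict budget.

**Theorem 3.** *Fix $0<n<1$ and $\epsilon>0$. There is $\alpha_0(n,\epsilon)$ such that for every $\alpha\ge\alpha_0$ and every stable rule,*

$$
\mathbb P\big(|S|\le nN\ \text{ and }\ \mathcal E(S)\ge\mathcal E_{\rm alg}(n)+\epsilon\big)\longrightarrow0 .
$$

*This remains true if the rule is also given $x^0$.*

By Theorem 1, stable rules stop at a point where the complexity is still positive, as Table I shows.

| $n$ | $\mathcal E_{\rm opt}$ | $\mathcal E_{\rm alg}$ | $\Sigma/\ln\alpha$ at $\mathcal E_{\rm alg}$ |
|---|---|---|---|
| 0.3 | 0.090 | 0.050 | 0.132 |
| 0.6 | 0.360 | 0.233 | 0.211 |
| 0.9 | 0.810 | 0.670 | 0.156 |

*Table I. Limiting exponents as $\alpha\to\infty$.*

The largest weights built by Algorithm 1 are close to $\alpha^n$, like those of an optimal subset. The difference lies in how many weights are that large. The algorithm spreads its weights over all scales between $1$ and $\alpha^n$. A better subset must leave some scale underpopulated, and the proof of Theorem 3 shows that its weights then cannot follow a slowly changing pool.

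For $n\ge1$ the gap disappears at this order. The pool cuts $\mathbb R^N$ into at most $(e\alpha)^N$ cells [18], so w.h.p. the teacher's cell has $\mathcal E\le1+2/L$. On the other hand, $\mathcal E_{\rm alg}(n)\to1$ as $n\uparrow1$.

## VI. Conclusions

For large Gaussian pools and budgets below one sample per dimension, we determined the leading exponents of the smallest Gardner volume, of the number of subsets of each small volume, and of the smallest volume that stable rules reach. In this regime the large deviation bound is not attainable by stable algorithms, and $\mathcal E_{\rm alg}$ is the appropriate benchmark for them.

Theorem 3 does not cover all polynomial-time algorithms. In particular, we do not know whether the sequential message-passing procedure of [3] is stable. The results also concern the volume, and make no claim about a gap in test error. These questions remain open, as does the threshold at moderate $\alpha$.

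## Appendix A: Notations and uniform estimates

### 1. Conventions

Condition on the teacher and let $\mathbf e=x^0/|x^0|$. Then

$$
a_\mu=N^{-1/2}h_\mu\mathbf e+b_\mu .
$$

Here $h_\mu$ is the absolute value of a standard Gaussian, $\sqrt N b_\mu$ is standard Gaussian in $\mathbf e^\perp$, and all these variables are independent. The matrices $A,B$ have rows $a_\mu,b_\mu$, and a subscript $S$ restricts the rows.

For any vector we write $\|x\|=|x|/\sqrt N$. Distances refer to this norm unless stated otherwise. Positive constants $c,C$ may depend on $n$ and other fixed parameters, but not on $\alpha$ or $N$. Constants $c_\alpha,C_\alpha$ may also depend on $\alpha$. Estimates are asserted for $\alpha$ large and then $N$ large, and $o_\alpha(1)$ denotes a term that vanishes in this iterated limit.

We use the following standard facts.

- **Concentration** [19]. A 1-Lipschitz function of a standard Gaussian vector deviates by $t$ from its mean, or from its median, in a given direction with probability at most $e^{-t^2/2}$.
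- **Singular values** [19]. Those of a $k\times m$ standard Gaussian matrix, $k\le m$, lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.
- **Šidák's inequality** [20]. The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
- **Hypercontractivity** [21]. Standard Gaussian vectors $W,W'$ with correlation $\varrho\in[0,1]$ satisfy $\mathbb P(W,W'\in U)\le\gamma(U)^{2/(1+\varrho)}$.

Suppose that $\lambda$ is at distance at least $\rho$ from the span of $\lambda^1,\dots,\lambda^m$, all these vectors being deterministic. Bounding a Gaussian density by its maximum gives

$$
\mathbb P\big(\|B^\top\lambda\|\le s\ \big|\ B^\top\lambda^1,\dots,B^\top\lambda^m\big)\le(Cs/\rho)^{N-1}. \tag{A1}
$$

The density of $h_\mu$ is at most 1, so for $\theta\ge0$

$$
\mathbb E e^{-\theta h_\mu}\le\min(1,1/\theta). \tag{A2}
$$

### 2. Conditioning of all subsets

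**Lemma 1.** *Let $n<1$ and $c_0=(1-\sqrt n)/4$. W.h.p. the following event $\Omega$ holds. We have $\|A\|_{\rm op}\le3\sqrt\alpha$ and $\max_\mu|a_\mu|\le2$, and for all $|S|\le nN$:*

1. *$\|A_S\|_{\rm op}\le C\sqrt L$;*
2. *for each of $A_S$ and $B_S$, all $|S|$ singular values are at least $c_\alpha$, and at most $C_\alpha$ of them are below $c_0$.*

*Proof.* The matrices $A_S$ and $F_S$ have the same singular values. The upper bounds follow from the singular value estimate and a union bound, there being at most $(e\alpha)^N$ sets $S$.

For part 2, by interlacing and $A_SA_S^\top\succeq B_SB_S^\top$, it suffices to treat $B_S$ with $|S|=k=\lfloor nN\rfloor$. Take a Euclidean net of mesh $s/(3\sqrt\alpha)$ in the unit sphere of $\mathbb R^k$. By (A1), the probability that $\|A\|_{\rm op}\le3\sqrt\alpha$ and some $B_S$ has a singular value below $s$ is at most

$$
2^P(9\sqrt\alpha/s)^k(Cs)^{N-1}.
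$$

Since $n<1$, this tends to zero for a small enough $s=c_\alpha$.

Next let $f=\big(\sum_i(2c_0-s_i(B_S))_+^2\big)^{1/2}$, where the $s_i$ are the singular values. The vector of singular values, and hence $f$, is 1-Lipschitz in the Frobenius norm. Moreover $f=0$ with probability above $1/2$. Thus $\mathbb P(f>2\sqrt\alpha)\le e^{-2\alpha N}$, which survives a union bound over $2^P$ sets. When $f\le2\sqrt\alpha$, at most $4\alpha/c_0^2$ singular values are below $c_0$. ∎

### 3. Proof of Proposition 1

Work on $\Omega$. Let $\lambda$ attain $\Gamma(S)$, put $r=A^\top\lambda$, and let $V$ be the cone defining $v(S)$. Optimality gives $a_\mu\cdot r\ge1/(1+\lambda_\mu)$ for $\mu\in S$, with equality when $\lambda_\mu>0$. In particular

$$
|r|^2=\sum_\mu\frac{\lambda_\mu}{1+\lambda_\mu}\le N. \tag{A3}
$$

The cone $V$ contains $r+K$, where $K=\{x:|a_\mu\cdot x|\le1/(1+\lambda_\mu)\text{ for }\mu\in S\}$. By the symmetry of $K$ and Šidák's inequality,

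$$
\gamma(V)\ge e^{-|r|^2/2}\gamma(K)\ge e^{-|r|^2/2}\prod_{\mu\in S}\frac c{1+\lambda_\mu}\ge e^{-\Gamma(S)-CN}.
$$

Conversely, let $T=\{\mu:\lambda_\mu\ge1\}$. Lemma 1 gives $\det(A_TA_T^\top)\ge c_0^{2N}c_\alpha^{2C_\alpha}\ge e^{-CN}$. So for $x\sim\mathcal N(r,I)$ the density of $A_Tx$ is at most $e^{CN}$. On $V$ we have $r\cdot x\ge\sum_{\mu\in T}\lambda_\mu\, a_\mu\cdot x$. Therefore

$$
\gamma(V)=e^{|r|^2/2}\,\mathbb E_{x\sim\mathcal N(r,I)}\big[e^{-r\cdot x}1_V(x)\big]
\le e^{|r|^2/2+CN}\prod_{\mu\in T}\lambda_\mu^{-1}
\le 2^Ne^{-\Gamma(S)+CN}. \qquad∎
$$

### 4. Admissible weights

Call $\lambda\ge0$ *admissible* if it has at most $nN$ nonzero entries and $\|A^\top\lambda\|\le1$. By (A3), maximizers are admissible.

Let $\lambda$ be admissible, let $\theta\ge1$, and put $\kappa=\lfloor\lambda/\theta\rfloor$ entrywise. Then $\|\kappa-\lambda/\theta\|\le1$. Projecting $A^\top\lambda$ on $\mathbf e^\perp$ and on $\mathbf e$ gives, on $\Omega$,

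$$
\|B^\top\kappa\|\le1+C\sqrt L\le L,\qquad \sum_\mu\kappa_\mu h_\mu\le N/\theta. \tag{A4}
$$

## Appendix B: Computation of the large deviations

This appendix proves Theorem 1.

### 1. Upper bounds

**Lemma 2.** *Fix $u,\delta>0$ and a set $S$ with $|S|\le nN$. The probability that $\Omega$ holds and $S$ supports an admissible $\lambda$ with $\|\lambda\|\ge\alpha^u$ is at most $\alpha^{-(u-\delta)N}$.*

*Proof.* Use (A4) with $\theta=1$. For a fixed integer vector $\kappa\ge0$ on $S$ with $\rho\le\|\kappa\|\le2\rho$, the bounds (A1) and (A2) show that (A4) has probability at most

$$
(CL/\rho)^{N-1}e^N\prod_{\mu\in S}\frac2{1+\kappa_\mu}.
$$

Moreover,

$$
\sum_{\|\kappa\|\le2\rho}\ \prod_{\mu\in S}\frac1{1+\kappa_\mu}
\le e^{4N}\Big(\sum_{m\ge0}\frac{e^{-m^2/\rho^2}}{1+m}\Big)^{|S|}\le(C\ln\rho)^N .
$$

Summing over $\rho=2^{j-1}\alpha^u$, $j\ge0$, proves the claim. ∎

There are at most $(e\alpha/n)^{nN}$ sets of size $\lfloor nN\rfloor$. Hence for each $\delta>0$, w.h.p.,

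$$
\|\lambda\|\le\alpha^{n+\delta}\quad\text{for all admissible }\lambda. \tag{B1}
$$

If $\lambda$ attains $\Gamma(S)$, Proposition 1 and Jensen's inequality give

$$
L\,\mathcal E(S)\le n\ln\big(1+\|\lambda\|/\sqrt n\big)+C .
$$

Together with (B1), this bounds the maximum exponent by $n^2+\epsilon$. It also shows that $\mathcal E(S)\ge i$ forces $\|\lambda\|\ge\alpha^{i/n-\delta}$. Lemma 2 then gives $\mathbb E[\mathcal N_i1_\Omega]\le\alpha^{(n-i/n+3\delta)N}$, and Markov's inequality yields the upper bound on $\mathcal N_i$.

### 2. A large set of reachable vectors

Fix $0<u<n$, and set $\rho=\alpha^{-u}$ and $M=\lfloor\alpha^{1-u}/2\rfloor$. W.h.p. at least $MN$ samples have $h_\mu\le\rho$. Condition on all the $h_\mu$, and form $N$ disjoint groups of $M$ such samples. We take at most one sample from each group, as in sparse regression codes [23]. In this subsection and the next, $\gamma$ is the standard Gaussian measure on $\mathbf e^\perp$, and $\xi\sim\gamma$.

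Draw a weight vector $\omega$ as follows. In each of the first $\lceil uN\rceil$ groups, choose a uniform sample and give it a uniform weight in $[1,2]$. Let $U$ be the $2\rho$-neighborhood of the set of possible values of $B^\top\omega$. We claim that w.h.p.

$$
\gamma(U)\ge e^{-K_0N},\quad\text{with }K_0\text{ independent of }\alpha. \tag{B2}
$$

Let $\omega'$ be an independent copy of $\omega$. For $\rho\le s\le1$ we have $1/M\le4s^{1/u-1}$. Markov's inequality, applied to $\exp(-|\omega-\omega'|^2/s^2)$, therefore gives

$$
\mathbb P(\|\omega-\omega'\|\le s)\le e^N\big(e^{-2/s^2}+\sqrt\pi\,s/M\big)^{\lceil uN\rceil}\le(Cs)^N .
$$

Let $\nu$ be the density of $B^\top\omega+\rho\xi$ given $B$. Summing over dyadic values of $s$,

$$
\mathbb E\int\nu^2=\mathbb E\big[2\pi(2\rho^2+\|\omega-\omega'\|^2)\big]^{-(N-1)/2}\le C^N .
$$

So w.h.p. $\int\nu^2\le(2C)^N$. Also w.h.p. $\nu$ gives mass at least $1/2$ to $U\cap\{\|x\|\le5\}$, because $\|\xi\|\le2$ and $\|B^\top\omega\|\le3$ with probability tending to one. By Cauchy–Schwarz, this set has Lebesgue measure at least $(2C)^{-N}/4$. The Gaussian density on it is at least $e^{-CN}$, which proves (B2).

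### 3. Steering into that set

We now use few additional samples to come close to $-U$. Set

$$
J=\lceil4u/(1-u)\rceil,\qquad m=\lfloor(n-u)N/2J\rfloor,\qquad \eta=M^{-1/3}.
$$

Then $\eta^J\le\rho$. A *batch* consists of $m$ unused groups. Each choice of one sample per group in a batch gives a standard Gaussian vector $W=\sqrt{N/m}\sum b_\mu$.

**Lemma 3.** *Fix $K$. Suppose that the closed set $U'$ is independent of the batch and $\gamma(U')\ge e^{-KN}$. Then w.h.p. some choice of $W$ is within $\eta$ of $U'$.*

*Proof.* Let $Y$ count the choices with $W\in U'$. Two uniformly random choices have correlation $\varrho$, where $m\varrho\sim\operatorname{Bin}(m,1/M)$. By hypercontractivity,

$$
\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\mathbb Ee^{2KN\varrho}\le\big(1+e^{2KN/m}/M\big)^m\le e^{CN/M}.
$$

Thus $\mathbb P(Y>0)\ge e^{-CN/M}$. The smallest Euclidean distance from a choice $W$ to $U'$ is a 1-Lipschitz function of the vectors $\sqrt Nb_\mu$, and it vanishes with at least this probability. By concentration, it is w.h.p. at most $C\sqrt{N/M}\le\eta\sqrt N$. ∎

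Put $p_j(x)=\mathbb P_\xi(x+\eta^j\xi\in-U)$. We construct points $x_0=0,x_1,\dots,x_J$ with $p_j(x_j)\ge e^{-K_jN}$, where $K_{j+1}=2K_j+2$. The case $j=0$ is (B2).

Given $x_j$, let $\sigma=\eta^j\sqrt{1-\eta^2}$. Since $p_j(x_j)=\mathbb E\,p_{j+1}(x_j+\sigma\xi)$, the set

$$
U'=\{z:\ p_{j+1}(x_j+\sigma z)\ge p_j(x_j)/2\}
$$

has Gaussian measure at least $p_j(x_j)/2$. Use a new batch to find $W$ within $\eta$ of $U'$, and put $x_{j+1}=x_j+\sigma W$. Cauchy–Schwarz gives $\gamma(E+z)\ge\gamma(E)^2e^{-|z|^2}$ for any set $E$ and shift $z$. The shift needed here has $|z|\le\sigma\eta\sqrt N/\eta^{j+1}\le\sqrt N$. Hence

$$
p_{j+1}(x_{j+1})\ge e^{-N}p_j(x_j)^2/4\ge e^{-K_{j+1}N}.
$$

For $C$ large enough, $\mathbb P(\|\xi\|>C)<e^{-K_JN}$. So $x_J$ is within $C\rho$ of $-U$. By construction $x_J=B^\top\tilde\omega$, where $\tilde\omega$ has $Jm$ nonzero entries, all in $[0,C]$. Thus some possible value of $\omega$ satisfies $\|B^\top(\omega+\tilde\omega)\|\le C\rho$.

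Let $\lambda=(\omega+\tilde\omega)/\rho$. It has at most $nN$ nonzero entries, and $\sum\lambda_\mu h_\mu\le CN$. Therefore $\|A^\top\lambda\|\le C$. At least $uN$ entries of $\lambda$ are at least $\alpha^u$, so $\Gamma(\lambda)\ge u^2LN-CN$. Taking $u$ close to $n$ and applying Proposition 1 gives the lower bound on the maximum exponent.

### 4. Counting

Fix $s\in(i/n^2,1)$ and take a uniformly random sub-pool of size $\lfloor\alpha^sN\rfloor$. Apply the bound just proved with pool ratio $\alpha^s$. Since adding samples can only decrease the volume, the sub-pool contains w.h.p. a set of size $k=\lfloor nN\rfloor$ with $v\le\alpha^{-i}$. Hence, w.h.p. over the full pool, this event has conditional probability at least $1/2$.

A given $k$-set lies in the sub-pool with probability at most $(2\alpha^{s-1})^k$. It follows that $\mathcal N_i\ge\frac12(\alpha^{1-s}/2)^k$. Taking $s$ close to $i/n^2$ completes the proof of Theorem 1. ∎

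## Appendix C: Analysis of multiscale pursuit

This appendix proves Theorem 2. The number of rounds does not depend on $N$, so high-probability events can be intersected over all rounds.

### 1. The estimated teacher

We have $\mathbb E(1-\alpha h_\mu)_+\le1/(2\alpha)$. Evaluating the objective of step 1 at $\alpha\sqrt N\mathbf e$ shows that its minimum is w.h.p. at most $\alpha^2N$. Hence $\sum_{\mu\le P/2}(1-a_\mu\cdot\hat x)_+\le N$.

In particular, $\hat x$ misclassifies at most $N$ of these samples. The relative Vapnik–Chervonenkis bound [22, Sec. 5.1] states that w.h.p. every homogeneous halfspace has test error at most twice its training error plus $CL/\alpha$. The angle $\vartheta$ between $\hat{\mathbf e}$ and $\mathbf e$ thus satisfies

$$
\vartheta\le CL/\alpha. \tag{C1}
$$

All but $2N$ of these samples have $a_\mu\cdot\hat x\ge1/2$. The bound on $\|A\|_{\rm op}$ then gives $\|\hat x\|\ge c$.

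Given the teacher and the first half of the pool, the pairs $(\hat h_\mu,\hat b_\mu)$ have the law described in Appendix A, with $\hat{\mathbf e}$ in place of $\mathbf e$. Lemma 1 therefore applies to the corresponding matrices $\hat A,\hat B$.

### 2. Decay of the residual

Put $\Delta=n/R$. Since $H(z_r)$ is of order $\rho_r/\alpha$, we have, uniformly in $r$,

$$
z_r^2=(2+o_\alpha(1))\,L\,[1-(1-\epsilon)\phi(t_r)] .
$$

Let $\bar z_r$ be the mean of a standard Gaussian conditioned to exceed $z_r$, so that $\bar z_r=(1+o_\alpha(1))z_r$.

Block $r$ is independent of the earlier rounds. Thus $|T_r|/N\to\Delta$ and $s_r/\sqrt N\to\Delta\bar z_r$ in probability, which gives the claimed size of $S$. Condition further on the values $\hat h_\mu$ and $\hat b_\mu\cdot d_r$ in the block. Then $\xi_r$ is a centered Gaussian vector in $\{\hat{\mathbf e},d_r\}^\perp$, with variance $|T_r|/N$ per coordinate. With $m_r=N^{-1}\operatorname{Tr}M_r^2$ and $\chi_r=\Delta z_r\bar z_r/(1-t_r)$, it follows that, in probability,

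$$
\|x_{r+1}\|^2=(\|x_r\|-\chi_r\rho_r)^2+g_r^2\Delta\, m_r+o(1). \tag{C2}
$$

We have $|O_r|/N=t_r+o_\alpha(1)$. Lemma 1 therefore gives

$$
\frac{1-n}2\le m_r\le1-\frac{|O_r|}N+\frac1{(1+Lc_0^2)^2}+o(1)=1-t_r+o_\alpha(1).
$$

The lower bound shows that $\|x_{r+1}\|\ge c_\alpha$ w.h.p.

Suppose that $\|x_r\|\le\rho_r$. Since $\chi_r$ is of order $1/L$, (C2) gives w.h.p.

$$
\|x_{r+1}\|^2/\rho_r^2\le(1-\chi_r)^2+(1+o_\alpha(1))\chi_r
\le1-(2-o_\alpha(1))L\Delta|\phi'(t_r)| .
$$

The last step uses $|\phi'(t)|=(1-\phi(t))/(1-t)$. On the other hand,

$$
\rho_{r+1}^2/\rho_r^2\ge1-(2-2\epsilon+o_\alpha(1))L\Delta|\phi'(t_r)| .
$$

Hence $\|x_{r+1}\|\le\rho_{r+1}$. By induction, $\|x_R\|\le\rho_R=1$ w.h.p.

### 3. Positive weights

Let $g$ be the vector equal to $g_q$ on $T_q$ for each $q$, and zero elsewhere. The identity $M_r=I-L\hat B_{O_r}^\top\hat B_{O_r}M_r$ gives

$$
x_R=\hat B^\top\Big(g+\sum_r\psi_r\Big),\qquad \psi_r=-g_rL\hat B_{O_r}M_r\xi_r\in\mathbb R^{O_r}.
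$$

Under the conditioning above, $\psi_r$ is centered Gaussian, and its covariance is w.h.p. at most $g_r^2L\,I$. If $T_q\subset O_r$, then $|\phi'|\ge1-n$ implies $g_r/g_q\le Ce^{-c\sqrt L}$.

Clip the entries of $\psi_r$ on each $T_q$ to $[-g_q/2R,\,g_q/2R]$, and call the result $\bar\psi_r$. The clipping level is at least $e^{c\sqrt L}$ standard deviations, so each entry of $\psi_r-\bar\psi_r$ has second moment at most $\alpha^{-4}$. The norm $|\psi_r-\bar\psi_r|$ is a $C_\alpha$-Lipschitz function of a standard Gaussian vector. Hence $\|\psi_r-\bar\psi_r\|\le2\alpha^{-2}$ w.h.p.

The vector $\lambda=g+\sum_r\bar\psi_r$ has entries in $[g_q/2,\,3g_q/2]$ on $T_q$. It satisfies

$$
\|\hat B^\top\lambda\|\le1+6R\alpha^{-3/2},\qquad \sum_\mu\lambda_\mu\hat h_\mu\le C\sqrt L\,N .
$$

Thus $\|\hat A^\top\lambda\|\le C\sqrt L$.

It remains to pass from $\hat A$ to $A$. Every selected sample has $\hat h_\mu\ge\alpha^{-n}$. By (C1), a sample has both $\hat h_\mu\ge\alpha^{-n}$ and $\hat a_\mu\ne a_\mu$ with conditional probability at most $H(\alpha^{-n}\cot\vartheta)\le\alpha^{-4}/2$. So w.h.p. at most $\alpha^{-4}N$ selected samples have $\hat a_\mu\neq a_\mu$.

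Set the weights of these samples to zero, obtaining $\lambda'$. All weights are at most $\alpha$, so $\hat A^\top\lambda$ changes by at most $3\alpha^{-1/2}$ in norm. Therefore $\|A^\top\lambda'\|\le C\sqrt L$. Since $g_r\ge c\rho_r\sqrt L$ and $\phi$ is decreasing,

$$
\Gamma(\lambda'/\sqrt L)\ge\sum_r|T_r|\ln\rho_r-CN\ge(1-\epsilon)\,\mathcal E_{\rm alg}(n)LN-CN .
$$

As $\mathcal E_{\rm alg}(n)<1$, Proposition 1 with budget $(1+n)/2$ gives $\mathcal E(S)\ge\mathcal E_{\rm alg}(n)-\epsilon$.

### 4. Stability

Primes now denote the run in which one sample has been replaced. All estimates are in probability, at fixed $\alpha$. Strong convexity gives $|\hat x-\hat x'|\le4\alpha^2$. Hence $|\hat{\mathbf e}-\hat{\mathbf e}'|=o(1)$ and $|d_0-d_0'|=o(1)$.

Suppose that $\|x_r-x_r'\|=o(1)$, that $|d_r-d_r'|=o(1)$, and that the earlier selections differ in $o(N)$ samples. Condition on the past of both runs. For a sample of block $r$ other than the replaced one, the pair $\sqrt N(F_\mu\cdot\hat{\mathbf e},\,F_\mu\cdot d_r)$ is standard Gaussian in $\mathbb R^2$. It is within $o(1)$ in mean square of its primed version.

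Membership in $T_r$ and the sign defining $\hat a_\mu$ are functions of this pair that are locally constant outside a null set. They therefore agree in the two runs for all but $o(N)$ samples. The operator norm bound on $F$ then gives $|s_r-s_r'|=o(\sqrt N)$ and $\|\xi_r-\xi_r'\|=o(1)$.

The matrix $\hat B_{O_r}^\top\hat B_{O_r}$ differs from $\sum_{\mu\in O_r}F_\mu F_\mu^\top$ by a matrix of rank at most 2. Hence $M_r-M_r'$ has rank $o(N)$. It has norm at most 1 and is determined by the past, so $\|(M_r-M_r')\xi_r\|=o(1)$. Thus $\|x_{r+1}-x_{r+1}'\|=o(1)$. Since $\|x_{r+1}\|\ge c_\alpha$, also $|d_{r+1}-d'_{r+1}|=o(1)$.

By induction, $|S\triangle S'|=o(N)$ in probability. This quantity is at most $P$, so the same holds in expectation. ∎

## Appendix D: The obstruction for stable rules

This appendix proves Theorem 3. By continuity of $\mathcal E_{\rm alg}$, it suffices to fix $n_0<n<1$ and $\epsilon\in(0,1)$, and to show that the event

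$$
|S|\le n_0N,\qquad\mathcal E(S)\ge\mathcal E_{\rm alg}(n)+\epsilon \tag{D1}
$$

has vanishing probability. Every lower bound imposed on $\alpha$ below depends only on $n$ and $\epsilon$. Set

$$
J=\lceil16/\epsilon\rceil,\quad\tau=\frac nJ,\quad\eta=\frac{\epsilon(1-n)}{2J},\quad
\zeta=\frac{\min(\eta,\tau)}4,\quad K=\lceil5/\zeta\rceil,\quad\rho=\alpha^{\tau-\zeta}.
$$

### 1. An underpopulated scale

For $\lambda\ge0$, define

$$
t_j=N^{-1}\#\{\mu:\lambda_\mu\ge\alpha^{j\tau}\},\qquad\Pi_j=(1-t_j)\big(1-(j-1)\tau\big).
$$

Call $\lambda$ *$j$-rigid* if $t_{j+1}\ge\eta$ and

$$
\Pi_{j+1}-\Pi_j=(1-j\tau)(t_j-t_{j+1})-\tau(1-t_j)\le-\eta. \tag{D2}
$$

**Lemma 4.** *Let $\lambda$ be admissible, with $\|\lambda\|\le\alpha^{n+\tau}$ and $\sum_\mu\ln(1+\lambda_\mu)\ge(\mathcal E_{\rm alg}(n)+3\epsilon/4)LN$. Then $\lambda$ is $j$-rigid for some $0\le j<J$.*

*Proof.* For $x\ge0$,

$$
\ln(1+x)\le\ln2+\tau L\sum_{j=0}^{J-1}1\{x\ge\alpha^{j\tau}\}+\ln(1+x\alpha^{-n}).
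$$

Sum over the support of $\lambda$ and apply Jensen's inequality to the last term. This gives

$$
\mathcal E_{\rm alg}(n)+\tfrac34\epsilon\le\tau\sum_{j=0}^{J-1}t_j+\tau+2/L .
$$

Suppose that $t_i\le\phi((i-1)\tau)+\epsilon/2$ for all $1\le i<J$. Since $\phi$ is decreasing, the right side would be at most $\mathcal E_{\rm alg}(n)+\epsilon/2+3\tau+2/L$. This is impossible, because $3\tau\le3\epsilon/16$.

So $t_i>\phi((i-1)\tau)+\epsilon/2$ for some such $i$. Using $(1-\phi(w))(1-w)=1-n$, we get $\Pi_i\le1-n-J\eta$, whereas $\Pi_0\ge1-n$. Hence (D2) holds for some $j<i$. For this $j$ we also have $t_{j+1}\ge t_i\ge\eta$. ∎

### 2. Forbidden ladders

Fix $j<J$, and put $w=j\tau$ and $\theta=\alpha^w$. Consider an enlarged pool of $P'\le\alpha L^2N$ independent samples.

For an integer vector $\kappa\ge0$ on this pool, let $tN$ be the size of its support, and let $sN$ be the number of its entries in $[1,\alpha^\tau-1]$. Call $\kappa$ a *rung* if

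$$
t\le n,\qquad\|\kappa\|\le\alpha^2,\qquad(1-w)s-\tau(1-t)\le-\eta. \tag{D3}
$$

If $\lambda$ is admissible and $j$-rigid, with $\|\lambda\|\le\alpha^{n+\tau}$, then $\lfloor\lambda/\theta\rfloor$ is a rung. Indeed, it has $t=t_j$ and $s\le t_j-t_{j+1}$.

A *ladder* is a sequence of rungs $\kappa^0,\dots,\kappa^K$ such that

$$
\rho\le\operatorname{dist}\big(\kappa^i,\operatorname{span}(\kappa^0,\dots,\kappa^{i-1})\big)\le2\rho\qquad(1\le i\le K).
$$

It is *realized* if every rung satisfies $\|B^\top\kappa^i\|\le L$ and $\sum_\mu\kappa^i_\mu h_\mu\le N/\theta$.

**Lemma 5.** *The probability that some ladder is realized is at most $\alpha^{-N}$.*

*Proof.* Fix a ladder, and let $T_i$ be the part of the support of $\kappa^i$ that lies outside the earlier supports. These sets are disjoint, and realization requires $\theta\sum_{\mu\in T_i}h_\mu\le N$. By (A1), (A2) and the independence of $h$ and $B$, the ladder is realized with probability at most

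$$
\prod_{i=1}^Ke^N\theta^{-|T_i|}(CL/\rho)^{N-1}. \tag{D4}
$$

We sum the $i$-th factor over $\kappa^i$, keeping the earlier rungs fixed. There are at most $(N+1)^2$ possible pairs $(s,t)$, and we fix one.

*New support.* The earlier span vanishes on $T_i$, so $\sum_{\mu\in T_i}(\kappa^i_\mu)^2\le4\rho^2N$. At most $\zeta N$ entries on $T_i$ can therefore exceed $\alpha^\tau-1$, and $|T_i|\le(s+\zeta)N$. Consequently

$$
\sum_{T_i}\theta^{-|T_i|}\le\sum_{l\le(s+\zeta)N}\frac{N^l}{l!}\,(\alpha^{1-w}L^2)^l\le e^N(\alpha^{1-w}L^2)^{(s+\zeta)N}.
$$

*Old support.* The rest of the support can be chosen in at most $2^{KN}$ ways.

*Values.* The ball of radius $\alpha^2$ in the earlier span has a 1-net of size $C_\alpha$, and $\kappa^i$ is within $3\rho$ of a point $p$ of this net. Given $p$ and the support, the number of integer vectors within $3\rho$ of $p$ is at most

$$
e^{9N}\prod_{\mu\in\operatorname{supp}\kappa^i}\ \sum_{m\in\mathbb Z}e^{-(m-p_\mu)^2/\rho^2}\le e^{9N}(C\rho)^{tN}.
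$$

Multiplying these estimates bounds the sum by $\alpha^{N\beta}$, where (D3) gives

$$
\beta=(1-w)(s+\zeta)-(1-t)(\tau-\zeta)+o_\alpha(1)\le-\eta+2\zeta+o_\alpha(1).
$$

Since $\eta\ge4\zeta$, the sum over all $\kappa^i$, including the choice of $(s,t)$, is at most $\alpha^{-\zeta N}$.

Finally, there are at most $(e\alpha L^2)^N(C\alpha^2)^N\le\alpha^{4N}$ choices of $\kappa^0$. Summing (D4) from the last rung to the first gives at most $\alpha^{(4-K\zeta)N}\le\alpha^{-N}$. ∎

### 3. From stable sets to stable weights

From now on $\alpha$ is fixed, and the teacher and the seed are shared by all pools. A few samples could have a large effect on the maximizing weights. We remove this difficulty by allowing a few samples to be added to the selection.

Choose $\ell\to\infty$ with $\ell(D_N+1)=o(N)$, and put $\delta=\ell/P$. From a pool $X$, obtain $X'$ by resampling each index independently with probability $\delta$. Let $I$ be the set of resampled indices. Replacing them one at a time in random order gives

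$$
\mathbb E|S(X)\triangle S(X')|\le\ell D_N=o(N).
$$

When weights on different pools are compared, a sample and its replacement count as different coordinates. Let $\Omega_0$ be the set of pools that satisfy $\Omega$, satisfy (B1) with exponent $n+\tau$, and have $|S(X)|\le n_0N$.

**Lemma 6.** *One can assign to each $X\in\Omega_0$ an admissible $\lambda(X)$ with $\Gamma(\lambda(X))\ge\Gamma(S(X))$, in such a way that*

$$
\mathbb P\big(X,X'\in\Omega_0,\ \|\lambda(X)-\lambda(X')\|>1\big)\to0 .
$$

*Proof.* Choose an integer $1\le d=o(N)$ such that $|S(X)\triangle S(X')|\le d$ w.h.p. Then choose $J_N\to\infty$ with $3^{J_N}d=o(N)$. For $X\in\Omega_0$ and $0\le i\le J_N$, put

$$
\Gamma_i(X)=\max\{\Gamma(U):\ |U\setminus S(X)|\le3^id\}.
$$

All sets involved have size at most $nN$. The numbers $\Gamma_i$ are nondecreasing in $i$ and lie in $[0,C_\alpha N]$. Hence some deterministic $i<J_N$ satisfies

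$$
\mathbb E\big[(\Gamma_{i+1}-\Gamma_i)1_{\Omega_0}\big]=o(N). \tag{D5}
$$

Let $\lambda(X)$ be the weights attaining $\Gamma_i(X)$, with ties between sets broken in a fixed order. They are admissible by (A3). The estimates below hold in probability on the event $\{X,X'\in\Omega_0\}$.

The set $I$ is independent of $X$, and it is also independent of $X'$. Each of $\lambda(X)$ and $\lambda(X')$ thus has expected squared Euclidean norm at most $\delta C_\alpha N=o(N)$ on $I$. Set those entries to zero, obtaining $\tilde\lambda$ and $\tilde\lambda'$. Since $\|A\|_{\rm op}\le3\sqrt\alpha$, this changes each value of $\Gamma$ by $o(N)$. On vectors that vanish on $I$, the two pools define the same function $\Gamma$.

The joint support of $\tilde\lambda$ and $\tilde\lambda'$ has at most $2\cdot3^id+d\le3^{i+1}d$ elements outside $S(X)$, and likewise outside $S(X')$. By (D5),

$$
\Gamma\Big(\frac{\tilde\lambda+\tilde\lambda'}2\Big)\le\frac{\Gamma_{i+1}(X)+\Gamma_{i+1}(X')}2\le\frac{\Gamma(\tilde\lambda)+\Gamma(\tilde\lambda')}2+o(N).
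$$

Concavity of the logarithm and Lemma 1 give

$$
\Gamma\Big(\frac{\tilde\lambda+\tilde\lambda'}2\Big)\ge\frac{\Gamma(\tilde\lambda)+\Gamma(\tilde\lambda')}2+\frac{c_\alpha^2}8|\tilde\lambda-\tilde\lambda'|^2 .
$$

Therefore $\|\tilde\lambda-\tilde\lambda'\|=o(1)$, which proves the lemma. ∎

### 4. A successful stable rule builds a ladder

Suppose that (D1) has probability bounded below along a subsequence. By Proposition 1, (B1) and Lemma 4, there are $j<J$ and $p>0$ such that, along a further subsequence, the event

$$
\mathcal G=\{X\in\Omega_0,\ \lambda(X)\text{ is }j\text{-rigid}\}
$$

has probability at least $p$.

Iterate the resampling to obtain a stationary chain $X_0,\dots,X_m$, where

$$
m_0=2\lceil L/\delta\rceil,\qquad m=Km_0=o(N).
$$

Call a step *good* if both of its ends are in $\mathcal G$ and their weights are within distance 1. The two ends are independent and identically distributed given the teacher, the seed, $I$ and the retained samples. They are therefore both in $\mathcal G$ with probability at least $p^2$. By Lemma 6, a step is good with probability at least $p^2/2$.

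We now use reversibility, as in [13]. For a fixed teacher and seed, the operator

$$
Qf(X)=\mathbb E\big[f(X')\,1\{(X,X')\text{ is good}\}\mid X\big]
$$

is self-adjoint. Since $m$ is even, the spectral theorem and Jensen's inequality give $\langle1,Q^m1\rangle\ge\langle1,Q1\rangle^m$. Averaging over the teacher and the seed, and using Jensen's inequality again,

$$
\mathbb P(\text{all steps are good})\ge(p^2/2)^m=e^{-o(N)}. \tag{D6}
$$

By Chernoff bounds, the resampling pattern has the following two properties with probability at least $1-e^{-c_\alpha N}$.

1. The chain uses at most $\alpha L^2N$ distinct samples. Their expected number is $P(1+m\delta)\le C\alpha LN$.
2. In every window of $m_0$ consecutive steps, at most $\eta N/2$ indices escape resampling. Their expected number is at most $Pe^{-2L}\le N/\alpha$.

Given the pattern and the teacher, the distinct samples are independent, so Lemma 5 applies to their union. Comparing with (D6), there is an outcome in which all steps are good, both properties hold, and no ladder is realized.

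In this outcome put $\kappa_q=\lfloor\lambda(X_q)/\theta\rfloor$ for $0\le q\le m$. Each $\kappa_q$ is a rung and satisfies (A4). Consecutive ones are within distance 3.

Start with $\kappa^0=\kappa_0$. Suppose that $\kappa^0,\dots,\kappa^{i-1}$ have been chosen along the chain, the last of them at a time $q\le(i-1)m_0$. The vector $\kappa_{q+m_0}$ has at least $\eta N$ entries exceeding $\alpha^\tau-1$. By property 2, at least $\eta N/2$ of these sit on samples drawn after time $q$, where all the chosen rungs vanish. Its distance from their span is therefore at least

$$
(\alpha^\tau-1)\sqrt{\eta/2}>\rho .
$$

The distance to this span is zero at time $q$ and changes by at most 3 per step. At the first later time when it reaches $\rho$, it is at most $\rho+3\le2\rho$. Take the vector at that time as $\kappa^i$.

After $K$ such choices we have a realized ladder, which is a contradiction. Hence the probability of (D1) tends to zero, and Theorem 3 follows. ∎
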